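# How symmetric can a functional Bregman divergence be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Bregman divergences are in general neither symmetric nor metrics. On a Hilbert space, a quadratic generator gives a symmetric divergence whose square root is a metric. We ask how much of this survives on other function spaces, when the generator may be chosen freely provided that its divergence detects the norm. We give an exact answer for every infinite-dimensional Banach function space, in terms of one number $p\in[2,\infty]$ determined by its type and cotype. The best symmetry coefficient is that of the scalar generator $|t|^p$. The supremum of the powers at which a symmetrised divergence can be a metric is $1/p$. Both optima are approached by radial generators, whose divergences are also within a factor of order $p$ of a squared Hilbert distance after an explicit change of variables. We give applications to matrix divergences, deformed maximum mean discrepancy and clustering.

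## 1 Introduction

A differentiable convex function $\Phi$ on a Banach space $X$ defines a functional Bregman divergence (FBD) and its symmetrisation,
$$
d_\Phi(f,g)=\Phi(f)-\Phi(g)-\langle\nabla\Phi(g),f-g\rangle,\qquad S_\Phi(f,g)=d_\Phi(f,g)+d_\Phi(g,f).
$$
Frigyik et al. (2008) study FBDs on $L^s(\nu)$. Tsuchida and Nielsen (2026) develop the Hilbert space theory. They show that a twice differentiable generator with a symmetric FBD is quadratic, and that $S_\Phi$ becomes a squared metric after two quadratic terms are added. Both results are tied to the inner product, and those authors doubt that their metricisation extends to $L^s(\nu)$.

This suggests a question about the space rather than about one generator. *Among all FBDs that detect the norm of $X$, how close can one come to symmetry, and how close to a squared metric?* We measure these by two numbers $\alpha(X)$ and $\beta(X)$, which equal $1$ and $1/2$ on a Hilbert space.

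### 1.1 Contributions

- For every infinite-dimensional Banach function space we prove (Theorem 8)
$$
\alpha(X)=\inf_{t\ge0}\frac{1+pt^{p-1}+(p-1)t^p}{p-1+pt+t^p},\qquad \beta(X)=\frac1p,\qquad p=p(X),
$$
where the index $p(X)$ is defined in §2.2. Both numbers vanish if $p(X)=\infty$. For example, $\alpha(L^4)=2-\sqrt3$ and $\beta(L^4)=1/4$.
- The lower bounds hold for a family of radial generators (Theorem 4). In particular, $S_\Phi^{1/p}$ satisfies the exact triangle inequality without correction terms.
- The upper bounds hold on every infinite-dimensional Banach space, and assume no homogeneity, pointwise structure or second derivative of the generator (Theorem 7).
- We compute both quantities for every generator $\|\cdot\|_s^q$ (Corollary 9) and extend the lower bounds to matrices (Proposition 10). The formulas can fail outside function spaces (Proposition 11).

## 2 Background

Throughout, $p'=p/(p-1)$ denotes the conjugate exponent, and Banach spaces are real.

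### 2.1 Generator

A *generator* is a proper, lower semicontinuous, convex $\Phi:X\to(-\infty,\infty]$ that is strictly convex and Fréchet differentiable on $\mathcal A=\operatorname{int}\operatorname{dom}\Phi\neq\emptyset$. It is *nondegenerate* if there is a $g_0\in\mathcal A$ such that $d_\Phi(f_n,g_0)\to0$ implies $\|f_n-g_0\|\to0$.

Some such condition is needed. The squared maximum mean discrepancy (MMD) of a Gaussian kernel is a symmetric FBD on every $L^s[0,1]$, but it induces a weaker topology than the norm.

**Definition 1.** The *symmetry coefficient* (Bauschke et al., 2017) and the *metric exponent* of a generator are
$$
\alpha(\Phi)=\inf_{f\ne g\in\mathcal A}\frac{d_\Phi(f,g)}{d_\Phi(g,f)},\qquad
\beta(\Phi)=\sup\{\beta>0: S_\Phi^\beta\text{ is a metric on }\mathcal A\}.
$$
We write $\alpha(X)$ and $\beta(X)$ for their suprema over all nondegenerate generators on $X$. Empty suprema are $0$.

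Neither $\alpha(X)$ nor $\beta(X)$ changes under an equivalent renorming.

### 2.2 Function spaces

A *Banach function space* is a Banach space $X$ of measurable functions on a $\sigma$-finite space $(\Omega,\nu)$, identified almost everywhere, in which $|g|\le|f|$ and $f\in X$ imply $g\in X$ and $\|g\|\le\|f\|$.

For any Banach space, let $\mathsf t(X)$ be the supremum of its Rademacher types and $\mathsf c(X)$ the infimum of its cotypes. Its *index* is
$$
p(X)=\max\{\mathsf t(X)',\,\mathsf c(X)\}\in[2,\infty].
$$
An infinite-dimensional $L^s$ has index $\max\{s,s'\}$.

**Definition 2.** Let $2<p<\infty$. The norm of a Banach function space is *$p$-balanced* if, for all $f,g$,
$$
\big\|(|f|^{p'}+|g|^{p'})^{1/p'}\big\|^{p'}\le\|f\|^{p'}+\|g\|^{p'},\qquad
\big\|(|f|^{p}+|g|^{p})^{1/p}\big\|^{p}\ge\|f\|^{p}+\|g\|^{p}.\tag{1}
$$
A function $\phi\in C^1[0,\infty)\cap C^2(0,\infty)$ with $\phi(0)=\phi'(0)=0$ is *$p$-balanced* if, for all $r>0$,
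$$
\phi'(r)>0,\qquad \frac1{p-1}\le\kappa(r):=\frac{r\phi''(r)}{\phi'(r)}\le p-1.\tag{2}
$$

Condition (1) is $p'$-convexity and $p$-concavity with constants one. By Minkowski's inequality it holds for $L^s$, and for mixed Lebesgue norms, when all exponents lie in $[p',p]$. The function $r^q$ is $p$-balanced when $p'\le q\le p$.

We use three classical facts. Here LT refers to Lindenstrauss and Tzafriri (1979).

- **(F1)** A $p$-balanced norm is uniformly convex and uniformly smooth (LT, Theorem 1.f.1). The space is therefore reflexive, and every continuous linear functional on it is integration against a measurable function (LT, §1.b).
- **(F2)** If $p(X)<p<\infty$, a Banach function space $X$ has an equivalent $p$-balanced norm. Indeed, type and cotype give upper and lower estimates on disjoint functions. These give $p'$-convexity and $p$-concavity (LT, Theorem 1.f.7), and a renorming makes both constants one (LT, Proposition 1.d.8).
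- **(F3)** An infinite-dimensional Banach space contains $2$-isomorphic copies of $\ell_q^n$ for every $n$, both for $q=\mathsf t(X)$ and for $q=\mathsf c(X)$. In particular, $\mathsf c(X)=\infty$ implies $\mathsf t(X)=1$ (Maurey and Pisier, 1976).

### 2.3 The scalar power generator

Let $\delta_p$ and $\alpha_p$ be the divergence and the symmetry coefficient of $|t|^p/p$ on $\mathbb R$, and set $\alpha_\infty=0$. Legendre duality gives $\alpha_p=\alpha_{p'}$. It is known that $\alpha_4=2-\sqrt3$ (Bauschke et al., 2017) and that $2p\alpha_p\to1$ as $p\to\infty$ (Nilsson and Giselsson, 2025).

For $2\le p<\infty$, $\sigma\in\{-1,1\}$ and $\lambda\in\mathbb R$, put
$$
z=1-\frac2p,\qquad Y_\sigma(\lambda)=\frac{e^\lambda}{p'}+\frac{e^{-\lambda}}p-\sigma e^{z\lambda}.
$$
Note that $1/p'=(1+z)/2$ and $1/p=(1-z)/2$.

**Lemma 3.** *We have $Y_\sigma(\lambda)\ge\alpha_pY_\sigma(-\lambda)$ and*
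$$
\frac{2(\cosh\lambda-\sigma)}{pp'}\le Y_\sigma(\lambda)\le\frac{4(\cosh\lambda-\sigma)}{p'}.\tag{3}
$$
*Moreover, $\alpha_p$ is continuous on $[2,\infty)$, and*
$$
\alpha_p=\inf_{t\ge0}\frac{1+pt^{p-1}+(p-1)t^p}{p-1+pt+t^p}\le\frac1{p-1}.\tag{4}
$$

*Proof.* For $a=\sigma e^{-\lambda/p}$ and $b=e^{\lambda/p}$ we have $\delta_p(a,b)=Y_\sigma(\lambda)$ and $\delta_p(b,a)=Y_\sigma(-\lambda)$. This gives the first claim.

The function $x\mapsto\cosh\lambda+x\sinh\lambda-e^{x\lambda}$ is concave, vanishes at $\pm1$, and equals $Y_1(\lambda)$ at $x=z$. Hence
$$
(1-z)(\cosh\lambda-1)\le Y_1(\lambda)\le(1+z)(\cosh\lambda-1),\tag{5}
$$
a known refinement of Young's inequality (see Kittaneh and Manasrah, 2010). This implies (3) for $\sigma=1$.

For $\sigma=-1$, let $A=e^\lambda/p'+e^{-\lambda}/p$. Young's inequality gives $A\le Y_{-1}(\lambda)\le2A\le4\cosh(\lambda)/p'$. Cauchy–Schwarz gives $2(\cosh\lambda+1)\le(p+p')A=pp'A$.

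By (5), pairs of the same sign have $\delta_p(a,b)/\delta_p(b,a)\ge1/(p-1)$, which is the ratio at $(1,0)$. By homogeneity it therefore suffices to consider the pairs $(1,-t)$, which gives (4). The ratio in (4) extends continuously to $(t,p)\in[0,\infty]\times[2,\infty)$, so its minimum over $t$ is continuous in $p$. ∎

## 3 Symmetry and metricisation of the FBD

The longer proofs are in Appendix A.

### 3.1 Radial generators

Suppose the norm of $X$ and the function $\phi$ are both $p$-balanced. By (F1), $\Phi(f)=\phi(\|f\|)$ is a generator. It is nondegenerate because $d_\Phi(f,0)=\phi(\|f\|)$.

Write $f^*=\nabla\Phi(f)$. For $f\neq0$ this is $\phi'(\|f\|)j$, where $j$ is the unique norm-one functional with $\int jf\,d\nu=\|f\|$. Uniqueness gives $j=\operatorname{sgn}(f)|j|$, and strict convexity gives $f=f\mathbf 1_{\{j\ne0\}}$. Thus $f$ and $f^*$ have the same sign and support. Define
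$$
\xi_f=\operatorname{sgn}(f)\sqrt{ff^*}\in L^2(\nu),\qquad \ell_f=\frac1{2z}\log\frac f{f^*},
$$
with $\ell_f=0$ where $f=0$. Then $f=\xi_fe^{z\ell_f}$ and $f^*=\xi_fe^{-z\ell_f}$.

**Theorem 4.** *Let $2<p<\infty$, and let $\Phi=\phi(\|\cdot\|)$ with both $\phi$ and the norm $p$-balanced. Then:*

1. ***Symmetry.*** *$\alpha(\Phi)\ge\alpha_p$.*
2. ***Metricisation.*** *$S_\Phi^{1/p}$ is a metric on $X$.*
3. ***Comparison with a Hilbert distance.*** *For all $f,g\in X$,*
$$
\frac1{pp'}\|\xi_f-\xi_g\|_2^2\le d_\Phi(f,g)\le\frac2{p'}\|\xi_f-\xi_g\|_2^2 .
$$

*If (2) is assumed only on $(0,R]$, the conclusions hold on the ball of radius $R$.*

The divergence $d_\Phi$ is in general not pointwise. The idea is that, for each fixed pair $f,g$, it is nevertheless a mixture of scalar power divergences. To show this, define for $r>0$
$$
P(r)=\sqrt{r\phi'(r)}\Big(\frac r{\phi'(r)}\Big)^{1/(2z)},\qquad
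Q(r)=\sqrt{r\phi'(r)}\Big(\frac r{\phi'(r)}\Big)^{-1/(2z)}.
$$
To a pair $f,g$ we associate
$$
dm=|\xi_f\xi_g|\,d\nu,\qquad \sigma=\operatorname{sgn}(fg),\qquad\lambda=\ell_f-\ell_g .
$$

**Lemma 5.** *For nonzero $f,g$ we have $\int e^\lambda\,dm\le P(\|f\|)\,Q(\|g\|)$.*

*Proof.* The functions $|\xi_f|e^{\ell_f}/P(\|f\|)$ and $|\xi_g|e^{-\ell_g}/Q(\|g\|)$ depend only on $f/\|f\|$ and $g/\|g\|$, and not on $\phi$. We may therefore take $\|f\|=\|g\|=1$ and $\phi(r)=r^2/2$, and must bound the integral by $1$.

If $|u|\le C|f|$ and $q>1$, differentiability of the norm gives, as $t\downarrow0$,
$$
\big\|(|f|^q+t|u|^q)^{1/q}\big\|^q=\big\|f(1+t|u/f|^q)^{1/q}\big\|^q=1+t\int|u/f|^q\xi_f^2\,d\nu+o(t).
$$
The same holds at $g$. Comparing with (1), for $|u|\le C\min\{|f|,|g|\}$ we obtain
$$
\Big(\int|u/g|^{p'}\xi_g^2\,d\nu\Big)^{1/p'}\le\|u\|\le\Big(\int|u/f|^{p}\xi_f^2\,d\nu\Big)^{1/p}.\tag{6}
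$$
Let $W=|\xi_f\xi_g|e^\lambda$. On $\{W>0\}$,
$$
|f|\,(W/\xi_f^2)^{1/p}=|g|\,(W/\xi_g^2)^{1/p'},
$$
since the quotient of the two sides is $(|\xi_f\xi_g|e^\lambda)^zW^{-z}=1$. Let $u$ be this common function on $E_n=\{0<W\le n\min(\xi_f^2,\xi_g^2)\}$, and zero elsewhere. With $I_n=\int_{E_n}W\,d\nu\le n$, inequality (6) reads $I_n^{1/p'}\le I_n^{1/p}$. Since $p'<p$, this forces $I_n\le1$. Now let $n\to\infty$. ∎

**Lemma 6.** *For all $f,g\in X$ we have $\int\cosh\lambda\,dm<\infty$, and there are $c_+,c_-\ge0$ such that*
$$
\begin{aligned}
d_\Phi(f,g)&=\frac{c_+}{p'}+\frac{c_-}{p}+\int Y_\sigma(\lambda)\,dm,\\
d_\Phi(g,f)&=\frac{c_+}{p}+\frac{c_-}{p'}+\int Y_\sigma(-\lambda)\,dm,\\
\|\xi_f-\xi_g\|_2^2&=c_++c_-+2\int(\cosh\lambda-\sigma)\,dm .
\end{aligned}\tag{7}
$$

*Proof.* Logarithmic differentiation gives
$$
P'Q=\phi'\cdot\Big(\frac{1+\kappa}2+\frac{1-\kappa}{2z}\Big),\qquad
PQ'=\phi'\cdot\Big(\frac{1+\kappa}2-\frac{1-\kappa}{2z}\Big).
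$$
Both are nonnegative by (2). The functions $U(r)=\int_0^rP'Q$ and $V(r)=\int_0^rPQ'$ satisfy
$$
U(r)+V(r)=r\phi'(r),\qquad U(r)/p'+V(r)/p=\phi(r).\tag{8}
$$
Since $P$ and $Q$ are nondecreasing, for $r_1,r_2>0$ we have
$$
U(r_1)+V(r_2)-P(r_1)Q(r_2)=\int_{r_2}^{r_1}P'(r)\big(Q(r)-Q(r_2)\big)\,dr\ge0 .
$$
Take $r_1=\|f\|$ and $r_2=\|g\|$. By Lemma 5, applied in both orders, the numbers
$$
c_+=U(r_1)+V(r_2)-\int e^\lambda dm,\qquad c_-=V(r_1)+U(r_2)-\int e^{-\lambda}dm
$$
are nonnegative. This also holds if $f$ or $g$ is zero, since then $m=0$. Finally,
$$
\begin{aligned}
d_\Phi(f,g)&=\phi(r_1)+r_2\phi'(r_2)-\phi(r_2)-\int\sigma e^{z\lambda}dm,\\
\|\xi_f-\xi_g\|_2^2&=r_1\phi'(r_1)+r_2\phi'(r_2)-2\int\sigma\,dm .
\end{aligned}
$$
Substituting (8) gives the first and third identities. Exchanging $f$ and $g$ gives the second. ∎

Parts 1 and 3 of Theorem 4 follow by applying Lemma 3 term by term in (7). Part 2 needs a further argument, because the mixture changes from one side of a triangle to the next. It is proved in Appendix A.1.

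### 3.2 Limits for arbitrary generators

**Theorem 7.** *Every nondegenerate generator on an infinite-dimensional Banach space $X$ satisfies $\alpha(\Phi)\le\alpha_{p(X)}$ and $\beta(\Phi)\le1/p(X)$.*

The proof (Appendix A.2) averages and rescales an arbitrary generator until a scalar power appears. Combining the two theorems gives the main result.

**Theorem 8.** *For every infinite-dimensional Banach function space $X$,*
$$
\alpha(X)=\alpha_{p(X)},\qquad\beta(X)=\frac1{p(X)}.
$$
*If the norm of $X$ is $p(X)$-balanced, the generator $\frac12\|\cdot\|^2$ attains both suprema.*

*Proof.* Theorem 7 gives the upper bounds and settles the case $p(X)=\infty$. Otherwise, for each $p>p(X)$, (F2) and Theorem 4 give $\alpha(X)\ge\alpha_p$ and $\beta(X)\ge1/p$. Let $p\downarrow p(X)$ and use the continuity in Lemma 3. The last claim is Theorem 4 with $p=p(X)$. ∎

Theorem 4 is already sharp in two dimensions.

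**Corollary 9.** *Let $1<q,s<\infty$ and $p=\max\{q,q',s,s'\}$. On any $L^s(\nu)$ of dimension at least two,*
$$
\alpha(\|\cdot\|_s^q)=\alpha_p,\qquad\beta(\|\cdot\|_s^q)=1/p .
$$

*Proof.* The case $p=2$ is immediate. For $p>2$, Theorem 4 gives the lower bounds. On a line through the origin the generator is $|t|^q$. On a copy of $\ell_s^2$ we have $\varepsilon^{-s}(\|(1,\varepsilon t)\|_s^q-1)\to(q/s)|t|^s$ as $\varepsilon\downarrow0$. Steps 1 and 4 of Appendix A.2, applied to these two scalar powers, give the upper bounds. ∎

### 3.3 Beyond function spaces

**Proposition 10.** *Let $\|\cdot\|_E$ be a permutation-invariant $p$-balanced norm on $\mathbb R^n$. Norm the real $n\times n$ matrices by applying $\|\cdot\|_E$ to their singular values. Then Theorem 4 holds on this space, with the Frobenius norm in part 3 and with $\xi$ applied to the vector of singular values.*

**Proposition 11.** *If a Banach space has $\alpha(X)>0$ or $\beta(X)>0$, it is superreflexive.*

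James (1978) constructed a nonreflexive space of type 2. It has finite index by (F3), but $\alpha(X)=\beta(X)=0$ by Proposition 11. The function space hypothesis in Theorem 8 therefore cannot be dropped.

## 4 Applications

### 4.1 Deformed squared MMD

Let $\mu$ be the mean embedding of a characteristic kernel with $k(x,x)\le R^2$. The deformed squared MMD of Tsuchida and Nielsen (2026) is the FBD generated by $\Phi(\pi)=\phi(\|\mu(\pi)\|_{\mathcal H})$. The quantity $\kappa$ in (2) is the ratio of the radial and tangential Hessian eigenvalues that they compute.

Any three embeddings lie in a Euclidean space, whose norm is $p$-balanced for every $p>2$. Hence $S_\Phi^{1/p}$ is a metric on probability measures whenever (2) holds on $(0,R]$. The table gives admissible exponents for their examples.

| $\phi(r)$ | $\kappa(r)$ | Admissible $p$ |
|---|---|---|
| $r^q$, $q>1$ | $q-1$ | $\max\{q,q'\}$ |
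| $r^2+cr^4$, $c\ge0$ | $(1+6cr^2)/(1+2cr^2)$ | $4$ |
| $e^r-1-r$ | $r/(1-e^{-r})$ | $2+R$ |
| $\sqrt{1+r^2}-1$ | $1/(1+r^2)$ | $2+R^2$ |
| $2\log\cosh r$ | $2r/\sinh 2r$ | $1+\sinh(2R)/(2R)$ |

Part 3 of Theorem 4 compares these divergences with the squared distance between rescaled embeddings $\sqrt{\phi'(r)/r}\,\mu(\pi)$, where $r=\|\mu(\pi)\|_{\mathcal H}$. This includes the powers $r^q$ with $q\ne2$, for which their comparison with squared MMD has lower constant zero or does not apply.

### 4.2 Clustering

In the setting of Theorem 4, let $C\subset X$ be finite. Its Bregman clustering cost is $B(C)=\min_g\sum_{f\in C}d_\Phi(f,g)$, attained at the mean. Let $B_2(C)$ be the ordinary $k$-means cost of the single cluster $(\xi_f)_{f\in C}$. Then
$$
\frac{B_2(C)}{pp'}\le B(C)\le\frac1{|C|}\sum_{f,g\in C}d_\Phi(f,g)\le\frac{4B_2(C)}{p'} .
$$
A $c$-approximate Euclidean $k$-means partition of the transformed data is therefore a $4pc$-approximate Bregman clustering. The factor is independent of the dimension and of the range of the data.

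## 5 Discussion and conclusion

### 5.1 Related works

**Approximate symmetry.** Bauschke et al. (2017) use the symmetry coefficient to bound step sizes in Bregman gradient methods. Kindermann (2018) proves the lower bound $1/(2(p-1))$, with $p=\max\{s,s'\}$, for the $s$-th power of the norm of $L^s$, of a Hilbert space, and of Hilbert-valued $L^s$. Nilsson and Giselsson (2025) show that $\alpha(\|\cdot\|_2^q)$ is independent of dimension, compute it, and give rules for sums of homogeneous generators. These are the closest earlier results. They concern particular generators, whereas Theorem 8 optimises over all nondegenerate generators on an arbitrary function space.

**Metricisation.** Chen et al. (2008) study square roots of symmetrised Bregman divergences. Acharyya et al. (2013) introduce the quadratic corrections that Tsuchida and Nielsen (2026) extend to Hilbert space. That construction applies to every generator and keeps the exponent $1/2$. Our results concern the uncorrected $S_\Phi$. In $\mathbb R^n$, approximate symmetry is closely tied to the engulfing property and to triangle inequalities up to a constant (Forzani and Maldonado, 2002).

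**Banach space methods.** For the pointwise generator on $L^s$, the map $f\mapsto\xi_f$ is the Mazur map. Its general form comes from Lozanovskii's factorisation, used by Odell and Schlumprecht (1994) and Chaatit (1995) to construct uniform homeomorphisms between spheres. Lemma 5 is a two-vector form of Pisier's (1979) extrapolation theorem for lattices. Controlling such maps by complex interpolation is an idea of Daher (1995) and Kalton. Step 2 of Appendix A.2 is an averaging version of the known oscillation stability of $\ell_q^n$ (see Matoušek and Rödl, 1995).

### 5.2 Conclusion

On an infinite-dimensional function space, one scalar power determines both the least possible asymmetry of a nondegenerate FBD and its best metric exponent. On a general Banach space, superreflexivity is necessary for either quantity to be nontrivial. We do not know whether it is sufficient.

## References

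- S. Acharyya, A. Banerjee and D. Boley (2013). Bregman divergences and triangle inequality. *SIAM International Conference on Data Mining*.
- H. H. Bauschke, J. Bolte and M. Teboulle (2017). A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.* 42.
- F. Chaatit (1995). On uniform homeomorphisms of the unit spheres of certain Banach lattices. *Pacific J. Math.* 168.
- P. Chen, Y. Chen and M. Rao (2008). Metrics defined by Bregman divergences. *Commun. Math. Sci.* 6.
- M. Daher (1995). Homéomorphismes uniformes entre les sphères unité des espaces d'interpolation. *Canad. Math. Bull.* 38.
- L. Forzani and D. Maldonado (2002). On geometric characterizations for Monge–Ampère doubling measures. *J. Math. Anal. Appl.* 275.
- B. A. Frigyik, S. Srivastava and M. R. Gupta (2008). Functional Bregman divergence and Bayesian estimation of distributions. *IEEE Trans. Inform. Theory* 54.
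- R. C. James (1972). Some self-dual properties of normed linear spaces. *Ann. of Math. Studies* 69.
- R. C. James (1978). Nonreflexive spaces of type 2. *Israel J. Math.* 30.
- S. Kindermann (2018). A note on the approximate symmetry of Bregman distances. arXiv:1808.06790.
- F. Kittaneh and Y. Manasrah (2010). Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.* 361.
- A. S. Lewis (1995). The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.* 2.
- J. Lindenstrauss and L. Tzafriri (1979). *Classical Banach Spaces II*. Springer.
- J. Matoušek and V. Rödl (1995). On Ramsey sets in spheres. *J. Combin. Theory Ser. A* 70.
- B. Maurey and G. Pisier (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58.
- M. Nilsson and P. Giselsson (2025). The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296.
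- E. Odell and T. Schlumprecht (1994). The distortion problem. *Acta Math.* 173.
- G. Pisier (1979). Some applications of the complex interpolation method to Banach lattices. *J. Analyse Math.* 35.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- R. Tsuchida and F. Nielsen (2026). Generalising maximum mean discrepancy: kernelised functional Bregman divergences. arXiv:2604.24047.

## Appendix A Proofs

### A.1 Proof of Theorem 4, part 2

The function $S_\Phi$ is symmetric and positive off the diagonal, so only the triangle inequality needs proof.

**Step 1: an analytic family.** For a pair $f,g$, let $h=\|\xi_f-\xi_g\|_2$. On the strip $0\le\operatorname{Re}w\le1$ define
$$
S(w)=\|\xi_f\|_2^2+\|\xi_g\|_2^2-2\int\sigma\cosh(w\lambda)\,dm .
$$
Since $|\cosh(w\lambda)|\le\cosh\lambda$, Lemma 6 shows that $S$ is bounded and continuous on the strip and holomorphic inside it. It satisfies:

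- (a) $S(z)=S_\Phi(f,g)$;
- (b) $S(it)=\|\xi_fe^{it\ell_f}-\xi_ge^{it\ell_g}\|_2^2$ for real $t$;
- (c) $\operatorname{Re}S(w)\ge0$;
- (d) $|S(w)-h^2|\le|w|^2h^2$.

Properties (a) and (b) follow by expanding $\langle f^*-g^*,f-g\rangle$ and the squared norm. By (7),
$$
S(w)=c_++c_-+2\int\big(\cosh\lambda-\sigma\cosh(w\lambda)\big)\,dm,
$$
which gives (c). For $w=x+it$ with $0\le x\le1$,
$$
|\cosh(w\lambda)-1|=\cosh(x\lambda)-\cos(t\lambda)\le x^2(\cosh\lambda-1)+\tfrac12t^2\lambda^2\le|w|^2(\cosh\lambda-1).
$$
Also $S(0)=h^2$, and $2\int(\cosh\lambda-1)\,dm\le h^2$ by (7). This gives (d).

**Step 2: two estimates for a triangle.** Take three distinct points. Let $S_0,S_1,S_2$ and $h_0,h_1,h_2$ belong to the three sides, labelled so that $S_0(z)\ge S_1(z)\ge S_2(z)>0$.

By (c) and the minimum principle, each $S_j$ has positive real part inside the strip. The principal roots $\rho_j=\sqrt{S_j}$ are therefore bounded and continuous on the strip, holomorphic inside it, and take values in the sector $|\arg|\le\pi/4$. Put
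$$
u=\frac{\rho_1(z)}{\rho_0(z)},\qquad v=\frac{\rho_2(z)}{\rho_0(z)},\qquad\theta=1-z=\frac2p .
$$
Then $0<v\le u\le1$, and we must show that $u^\theta+v^\theta\ge1$.

By (d),
$$
\sqrt{1-z^2}\,h_j\le\rho_j(z)\le\sqrt{1+z^2}\,h_j.\tag{9}
$$
Since $h_0\le h_1+h_2$, we obtain the first estimate,
$$
u+v\ge\gamma:=\sqrt{\frac{1-z^2}{1+z^2}}.\tag{10}
$$

On the line $w=it$, properties (b) and (d) give
$$
|\rho_0-\rho_1|\le\rho_2\le\sqrt{1+t^2}\,h_2 .
$$
On the line $w=1+it$, the sector condition gives $|\rho_0-\rho_1|\le|\rho_0+\rho_1|$. With $M=\max\{h_0,h_1\}$, property (d) then yields
$$
|\rho_0-\rho_1|^2\le|S_0-S_1|\le|h_0^2-h_1^2|+(1+t^2)(h_0^2+h_1^2)\le2(1+t^2)M^2 .
$$
On both lines, $|e^{w(w-1)/2}|=e^{-t^2/2}\le(1+t^2)^{-1/2}$. Hadamard's three lines theorem, applied to $(\rho_0-\rho_1)e^{w(w-1)/2}$, gives
$$
\rho_0(z)-\rho_1(z)\le e^{z(1-z)/2}\,h_2^{1-z}(\sqrt2M)^z .
$$
By (9), $h_2\le\rho_2(z)/\sqrt{1-z^2}$ and $M\le\rho_0(z)/\sqrt{1-z^2}$. This gives the second estimate,
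$$
1-u\le\Gamma v^\theta,\qquad\Gamma^2=\frac{(2e^{1-z})^z}{1-z^2}.\tag{11}
$$

**Step 3: the case $u\ge\frac34\gamma$.** Comparing power series,
$$
\log\frac{1+z}{1-z}=2z+\sum_{k\ge1}\frac{2z^{2k+1}}{2k+1}\ge2z+\sum_{k\ge1}\frac{z^{2k+1}}{2k}=2z-\frac z2\log(1-z^2).
$$
Together with $e^{-z}\le(1+z^2)^{-1/2}$ and $2/e<3/4$, this gives
$$
\theta^2\Gamma^2=\frac{1-z}{1+z}(2e^{1-z})^z\le\big(2e^{-1-z}\sqrt{1-z^2}\big)^z\le(2\gamma/e)^z\le u^z .
$$
Write $u=e^{-2a}$ with $a\ge0$. The inequality $\sinh(\theta a)\le\theta\sinh a$ becomes $1-u^\theta\le\theta u^{-z/2}(1-u)$. By (11),
$$
1-u^\theta\le\theta\Gamma u^{-z/2}v^\theta\le v^\theta .
$$

**Step 4: the case $u<\frac34\gamma$.** By (10) and $v\le u$, we have $u\ge\gamma/2$ and $v\ge\gamma-u$. The function $x^\theta+(\gamma-x)^\theta$ decreases on $[\gamma/2,\gamma]$, so
$$
u^\theta+v^\theta\ge\gamma^\theta\big((3/4)^\theta+(1/4)^\theta\big).
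$$
By the weighted arithmetic–geometric mean inequality and $256/27>e^2$,
$$
(3/4)^\theta+(1/4)^\theta=\tfrac34(4/3)^z+\tfrac14\,4^z\ge(256/27)^{z/4}\ge e^{z/2}.
$$
On the other hand,
$$
-\theta\log\gamma=(1-z)\operatorname{artanh}(z^2)\le\frac{z^2}{1+z}\le\frac z2 .
$$
Hence $u^\theta+v^\theta\ge1$ in this case too. ∎

### A.2 Proof of Theorem 7

**Step 1: stable properties.** For fixed $\alpha\ge0$ and $0<\beta<1$, consider two properties of a differentiable convex function $\psi$:

- (A) $d_\psi(x,y)\ge\alpha\,d_\psi(y,x)$ for all $x,y$;
- (B) $S_\psi^\beta$ satisfies the triangle inequality.

Restricting to $\beta<1$ loses nothing, since a power in $(0,1)$ of a metric is a metric.

Each property is preserved by composition with an affine map, addition of an affine function, and positive linear combinations. For (B), the last claim is Minkowski's inequality in $\ell_{1/\beta}$. Each property also passes to a finite pointwise limit on an open interval, at the points where the limit is differentiable, because the derivatives converge there (Rockafellar, 1970, Theorem 24.5).

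**Step 2: averaging to a radial function.** By (F3), there are $q\in[1,\infty)$ with $\max\{q,q'\}=p(X)$ and linear maps $T_n:\ell_q^n\to X$ with $\|x\|_q\le\|T_nx\|\le2\|x\|_q$.

Let $g_0$ witness nondegeneracy. The generator is locally Lipschitz on $\mathcal A$. So for small $R>0$, the function $\Psi(f)=d_\Phi(g_0+Rf,g_0)$ is differentiable and Lipschitz on $\{\|f\|\le8\}$. By nondegeneracy, $\Psi\ge c>0$ on $\{1\le\|f\|\le8\}$.

Let $\Psi_n(x)$ be the average of $\Psi(T_n\Pi x)$ over all signed permutation matrices $\Pi$. On $\{\|x\|_q\le4\}$ these functions are convex and $L$-Lipschitz, with $L$ independent of $n$. They vanish at $0$ and are at least $c$ on the unit sphere.

Put $H_n=\sum_{k\le n}1/k$ and
$$
u_n=H_n^{-1/q}(k^{-1/q})_{k\le n},\qquad v_n=H_n^{-1/q}(k^{-1/q})_{k\le2n}.
$$
Then $\|u_n\|_q=1$ and $\|v_n\|_q^q\le1+1/H_n\le2$. For $r=\|(a,b)\|_q\le2$, define $\psi_n(a,b)=\Psi_{2n}(au_n,bu_n)$.

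At most $r^q/(H_n\tau^q)$ entries of $(au_n,bu_n)$ have modulus at least $\tau$. The decreasing rearrangement $x$ of these moduli therefore satisfies $0\le x\le rv_n$ coordinatewise. Consequently
$$
\|rv_n-x\|_q^q\le\|rv_n\|_q^q-\|x\|_q^q\le r^q/H_n,
$$
and so
$$
|\psi_n(a,b)-\Psi_{2n}(rv_n)|\le2LH_n^{-1/q}\to0 .
$$
By the Arzelà–Ascoli theorem, a subsequence of $\psi_n$ converges uniformly to a function of the form $\chi(\|(a,b)\|_q)$. Here $\chi$ is convex on $[0,2]$, with $\chi(0)=0$ and $\chi(1)\ge c$. Its right derivative $\chi'_+(1)$ is thus finite and positive.

**Step 3: rescaling.** For each real $t$, as $\varepsilon\downarrow0$,
$$
\varepsilon^{-q}\big(\chi(\|(1,\varepsilon t)\|_q)-\chi(1)\big)\to\chi'_+(1)\,|t|^q/q .
$$
Along the subsequence, choose $\varepsilon_n\to0$ so slowly that the uniform distance from $\psi_n$ to its limit is $o(\varepsilon_n^q)$. Then $\varepsilon_n^{-q}(\psi_n(1,\varepsilon_nt)-\chi(1))$ has the same limit. By Step 1, whichever of (A) and (B) holds for $\Phi$ also holds for $|t|^q/q$ at its points of differentiability.

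**Step 4: the scalar obstruction.** Suppose $q>1$. Property (A) gives $\alpha\le\alpha_q=\alpha_{\max\{q,q'\}}$. Property (B) at the points $0<t<1$ gives
$$
1\le t^{q\beta}+\big((1-t)(1-t^{q-1})\big)^\beta\le t^{q\beta}+1-\beta t^{\min\{1,q-1\}} .
$$
Letting $t\downarrow0$ forces $q\beta\le\min\{1,q-1\}$, that is, $\beta\le1/\max\{q,q'\}$.

Suppose $q=1$. For the function $|\cdot|$ and $0<t<1$ we have $d(-t,1)/d(1,-t)=t$, so (A) forces $\alpha=0$. Also $S(1,t)=0$, $S(t,-t)=4t$ and $S(1,-t)=2+2t$, so (B) fails for every $\beta$. ∎

### A.3 Proof of Proposition 10

Fix singular value decompositions $A=\sum_ja_ju_jv_j^\top$ and $B=\sum_kb_k\tilde u_k\tilde v_k^\top$. Then $\nabla\Phi(A)=\sum_ja_j^*u_jv_j^\top$, where $a^*$ is the gradient of $\phi(\|\cdot\|_E)$ at $a$ (Lewis, 1995). Put $c_{jk}=\langle u_j,\tilde u_k\rangle\langle v_j,\tilde v_k\rangle$, and on index pairs define
$$
m(j,k)=|c_{jk}|\,\xi_a(j)\xi_b(k),\qquad\sigma(j,k)=\operatorname{sgn}c_{jk},\qquad\lambda(j,k)=\ell_a(j)-\ell_b(k).
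$$

By Cauchy–Schwarz, the matrix $(|c_{jk}|)$ has row and column sums at most one. It is therefore dominated entrywise by a convex combination of permutation matrices. Lemma 5, applied to $a$ and each permutation of $b$, gives $\int e^\lambda dm\le P(\|A\|)Q(\|B\|)$ for nonzero $A,B$.

Let $\Xi_t(A)=\sum_j\xi_a(j)e^{it\ell_a(j)}u_jv_j^\top$ and $\xi_A=\Xi_0(A)$. In the Frobenius inner product,
$$
\langle\nabla\Phi(B),A\rangle=\int\sigma e^{z\lambda}dm,\qquad
\operatorname{Re}\langle\Xi_t(A),\Xi_t(B)\rangle=\int\sigma\cos(t\lambda)\,dm,
$$
and $\|\Xi_t(A)\|_F^2=\|A\|\phi'(\|A\|)$. These identities and the bound on $\int e^\lambda dm$ are the only inputs to Lemma 6 and Appendix A.1. Both proofs thus apply with $\Xi_t(A)$ in place of $\xi_fe^{it\ell_f}$. ∎

### A.4 Proof of Proposition 11

Let $\Phi$ be nondegenerate, and suppose first that $S_\Phi^\beta$ is a metric with $0<\beta<1$. For $0<t<1$, monotonicity of the gradient gives $S_\Phi(x+tv,x+v)\le(1-t)S_\Phi(x,x+v)$. The triangle inequality then gives $S_\Phi(x,x+tv)\ge(\beta t)^{1/\beta}S_\Phi(x,x+v)$. Hence
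$$
d_\Phi(x+v,x)=\int_0^1S_\Phi(x,x+tv)\,\frac{dt}t\ge\beta^{1+1/\beta}S_\Phi(x,x+v).
$$
It therefore suffices to treat the case $\alpha=\alpha(\Phi)>0$.

Take $\Psi$ and $c$ from Step 2 of Appendix A.2. The gradient of a Fréchet differentiable convex function is norm continuous, and $\Psi$ and $\nabla\Psi$ vanish at $0$. So there is an $\eta\in(0,1)$ such that $d_\Psi(x+v,x)\ge c/2$ whenever $\|x\|\le\eta$ and $\|v\|=2$.

The function $y(t)=d_\Psi(x+tv,x)$ satisfies
$$
ty'(t)-y(t)=d_\Psi(x,x+tv)\le y(t)/\alpha .
$$
Integrating gives $y(t)\ge(c/2)t^{1+1/\alpha}$ on $[0,1]$. Whenever $x\pm u$ lie in the ball of radius $\eta$, we conclude that
$$
\tfrac12\big(\Psi(x+u)+\Psi(x-u)\big)-\Psi(x)\ge\frac c2\Big(\frac{\|u\|}2\Big)^{1+1/\alpha}.
$$

Consider a binary tree in this ball in which each internal node is the midpoint of two children at least $\varepsilon$ apart. The average of $\Psi$ increases by a fixed positive amount at each level. Since $\Psi$ is bounded on the ball, the depth of the tree is bounded in terms of $\varepsilon$. Thus $X$ fails the finite tree property, and such a space is superreflexive (James, 1972). ∎
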